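\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\Mall}{\mathcal{M}_{\mathrm{all}}}
\DeclareMathOperator{\artanh}{artanh}

\title{Constrained Meta Reinforcement Learning beyond\\ Covering Numbers and Uniform Safety Margins}
\author{Claude}
\date{Autonomous unpublished manuscript}

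\begin{document}
\maketitle

\begin{abstract}
In constrained meta reinforcement learning (RL), an agent trains on simulated tasks and must then adapt to a new task without deploying an infeasible policy. The best known regret bound, due to Ni and Kamgarpour, grows with the covering number of the task distribution and with the inverse of a safety margin shared by all tasks. We improve both dependences. The covering number is replaced by a dimension that is essentially never larger and can be exponentially smaller. The shared margin is confined to an additive warm-up cost, and the remaining regret depends on how much reward the test task itself loses when its constraints are tightened. For $d$-parameter task families, the regret over $K$ episodes drops from $K^{(d+1)/(d+2)}$ to $d\sqrt K$ in the affine case, and to the optimal $K^{(\beta+d)/(2\beta+d)}$ in the $\beta$-smooth case. The results hold for any number of constraints, and one variant of the algorithm deploys only stationary Markov policies. Lower bounds match every term of the covering-number form of our guarantee.
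\end{abstract}

\section{Introduction}
An RL agent that controls a physical system faces two demands. Real interactions are expensive, so it should use few of them. They can also cause damage, so every policy it deploys should respect the safety constraints.

Meta RL addresses the first demand by training in simulation on tasks drawn from the same distribution $\mc D$ as the real task. \citet{ye} showed that the test-time regret can then be bounded through a complexity measure of $\mc D$, regardless of the sizes of the state and action spaces. \citet{mutti} obtained faster rates for well-separated tasks.

Constrained RL addresses the second demand. Given a baseline policy with safety margin $\xi$, one can stay feasible in all $K$ episodes with regret of order $\sqrt K/\xi$ in tabular problems \citep{liu,bura,yu}. Similar results hold for linear models \citep{kitamura} and for bandits of bounded eluder dimension \citep{pacchiano}. Recently, \citet{zuo} improved the tabular rate to $\sqrt K/\sigma+1/(\xi\sigma)$, where $\sigma$ is the largest margin attainable in the task. Their bound is polynomial in the numbers of states and actions.

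\citet{nk} combined the two lines of work. Let $\Gamma=(1-\gamma)^{-1}$ be the effective horizon, let $C_\varepsilon$ be the number of $\varepsilon$-balls needed to cover most of $\mc D$, and suppose that one policy has margin $\xi$ in all tasks. Their main theorem gives safe exploration with regret
\begin{equation}\label{eq:nk}
\tO\Big(\frac{\Gamma}{\xi}\big(\Gamma\sqrt{C_\varepsilon K}+\Gamma^2\varepsilon K\big)\Big),
\end{equation}
and they prove a matching worst-case lower bound on the sample complexity. To our knowledge, \eqref{eq:nk} has not been improved. It has three limitations. First, a $d$-parameter family typically has $C_\varepsilon\asymp\varepsilon^{-d}$, and the best choice of $\varepsilon$ then gives $K^{(d+1)/(d+2)}$, however regular the family is. Second, the factor $\Gamma/\xi$ is paid throughout testing, even if the constraint is inactive at the optimum of the test task. Third, the deployed policies are episodic mixtures, whose executed component may be infeasible.

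We address all three limitations.
\begin{enumerate}
\item We obtain safe exploration, for any number of constraints, with regret
\begin{equation}\label{eq:ours}
\tO\Big(\Lambda\big(\Gamma\sqrt{DK}+\Gamma^2\varepsilon K\big)+\Gamma\min\Big\{K,\frac{D\Gamma^2}{\xi\sigma}\Big\}\Big)
\end{equation}
(Theorem~\ref{thm:main}). Here $D=\mc O(C_\varepsilon+\ln\delta^{-1})$ is a dimension of the training set, $\sigma\ge\xi$ is any margin attainable in the test task, and $\Lambda\in[1,2\Gamma/\sigma]$ measures the sensitivity of that task to its constraints. The algorithm needs none of $D,\sigma,\Lambda$ as input. The bound implies \eqref{eq:nk}, and it uses $\tO(C_\varepsilon/\delta)$ training tasks instead of $\tO(C_\varepsilon/\delta^2)$.
\item For affine $d$-parameter families the regret is of order $d\sqrt K$, and for $\beta$-smooth families it is of order $K^{(\beta+d)/(2\beta+d)}$ (Corollary~\ref{cor:structure}). The algorithm is not told the parametrization.
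\item A variant deploys only feasible stationary Markov policies. The only change in \eqref{eq:ours} is that $\xi\sigma$ becomes $\xi^2$.
\item With $C_\varepsilon$ in place of $D$, every term of \eqref{eq:ours} is necessary, and so is the rate for smooth families (Theorem~\ref{thm:lower}). The factor $\xi^{-2}$ cannot in general be avoided with stationary policies (Theorem~\ref{thm:stat}).
\end{enumerate}
Appendix~\ref{app:table} compares these guarantees with earlier ones.

\section{Problem Formulation}
We use the model of \citet{nk}, extended to several constraints.

\textbf{Notation:} We write $[n]=\{1,\dots,n\}$ and $[z]_+=\max\{z,0\}$. For a signed measure, $\|\cdot\|_1$ is the total mass of its absolute value, so total variation distance is $\frac12\|\cdot\|_1$. The symbol $\tO$ hides logarithmic factors.

\subsection{Constrained Markov Decision Processes}
Fix standard Borel state and action spaces $\mc S,\mc A$ and a discount factor $\gamma\in(0,1)$. A constrained Markov decision process (CMDP), or \emph{task}, is a triple $M=(\rho,P,y)$. Here $\rho$ is the initial distribution, $P$ is the transition kernel, and $y=(r,c_1,\dots,c_m):\mc S\times\mc A\to[0,1]\times[-1,1]^m$ collects the reward and the constraint functions.

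Let $\Pi$ be the set of stationary Markov policies. A \emph{mixture} draws one of finitely many members of $\Pi$ at the start of an episode and follows it throughout. We write $\bar\Pi\supseteq\Pi$ for the set of mixtures. The occupancy measure and the value vector of $\pi\in\bar\Pi$ are
\[
\mu^M_\pi=\sum_{h\ge0}\gamma^h\Pr\big((s_h,a_h)\in\cdot\,\big),\qquad V^M(\pi)=\int y\,d\mu_\pi^M\in\mathbb R^{m+1}.
\]
The first coordinate of $V^M(\pi)$ is the reward value $V_r^M(\pi)$. The smallest of the other coordinates is the \emph{margin} $V_c^M(\pi)$. A policy is \emph{$u$-feasible} if $V_c^M(\pi)\ge u$, and \emph{feasible} if it is $0$-feasible.

\textbf{Price of margin:} With $\sup\emptyset=-\infty$, define
\[
g_M(u)=\sup\{V_r^M(\pi):\pi\in\Pi,\ V_c^M(\pi)\ge u\},\qquad \Phi_M(u)=u+g_M(0)-g_M(u).
\]
Thus $\Phi_M(u)$ is the loss caused by an error $u$ in the reward together with a tightening of all constraints by $u$. It plays a role similar to that of sharpness in safe bandits \citep{hutchinson}. The set $\{V^M(\pi):\pi\in\Pi\}$ is convex (see Lemma~\ref{lem:path}). Hence, if $M$ has a $\sigma$-feasible policy, then $\Phi_M$ is convex and increasing on $[0,\sigma]$, and
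\begin{equation}\label{eq:Lambda}
\Phi_M(u)\le\Lambda u\quad\text{for }u\in[0,\sigma],\qquad\text{where }\Lambda:=\Phi_M(\sigma)/\sigma\le2\Gamma/\sigma .
\end{equation}

\textbf{Distance between CMDPs:} Tasks lie in the vector space $\mathbb X$ of triples $X=(\rho,P,y)$ consisting of a signed measure, a signed kernel and an $\mathbb R^{m+1}$-valued function, with finite norm
\[
\|X\|=\max\Big\{\tfrac12\|\rho\|_1,\ \tfrac12\sup_{s,a}\|P(\cdot\mid s,a)\|_1,\ \sup_{s,a}\|y(s,a)\|_\infty\Big\}.
\]
For two tasks, $\|M-M'\|\le2$ is the distance used by \citet{nk}.

\subsection{Constrained Meta Reinforcement Learning}
Tasks are drawn from an unknown distribution $\mc D$ on a family $\Mall$. The covering number $C_\varepsilon=C_\varepsilon(\mc D,\delta)$ is the least number of closed $\varepsilon$-balls, centered in $\Mall$, whose union has probability at least $1-\delta$. We assume that it is finite.

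\begin{assumption}[Simultaneous Slater's condition]\label{ass:slater}
For a known $\xi>0$, some $\pi\in\Pi$ is $\xi$-feasible in every task of $\Mall$.
\end{assumption}

In \textbf{the training phase}, the agent draws tasks from $\mc D$ and studies them in simulation. In \textbf{the testing phase}, it faces an independent unknown task $M\sim\mc D$. In episode $k$ it deploys $\pi_k\in\bar\Pi$ and observes $(s_h,a_h,y_h)_{h<H}$, where $y_h=y(s_h,a_h)$.

\textbf{Objective:} We require \emph{safe exploration}, meaning that every $\pi_k$ is feasible in $M$. Subject to this, we minimize
\[
\Reg(K)=\sum_{k=1}^K\big[g_M(0)-V_r^M(\pi_k)\big]_+ .
\]

\section{Algorithm Design}
Like \citet{ye} and \citet{nk}, we collect candidates during training and eliminate them during testing. We make two changes. Each trajectory is used to test all candidates, which lets us go below the covering number. We also plan at many margins, so that the agent can explore from a policy that is already nearly optimal rather than from the common safe policy. Throughout,
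\[
\eta:=10\Gamma^2\varepsilon,\qquad u_0:=640\eta,\qquad \mc T:=\{8\eta,16\eta,32\eta,\dots\}\cap(0,\Gamma],
\]
and we assume $u_0\le\xi$ and $\delta\in(0,1/10)$. The elements of $\mc T$ are called \emph{levels}.

\subsection{Training Phase}
We use three oracles, corresponding to those of \citet{nk}.

\begin{definition}[Oracles]
The oracle $\mathbb O_c$ decides whether two tasks are within distance $2\varepsilon$. The oracle $\mathbb O_s$ returns a policy $\pi_s\in\Pi$ that is $\xi$-feasible in a given finite subset of $\Mall$. The oracle $\mathbb O_l(M,t)$ either returns $\pi\in\Pi$ with $V_c^M(\pi)\ge t-\eta$ and $V_r^M(\pi)\ge g_M(t)-\eta$, or reports failure. It may fail only if $M$ has no $t$-feasible policy.
\end{definition}

The last oracle is approximate planning with shifted thresholds. We treat all oracles as always correct. Randomized ones, called with confidence levels summing to $\delta$, add $\delta$ to the failure probability. We also assume that policies can be evaluated in the training tasks; Remark~\ref{rem:access} says how much evaluation is needed.

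\begin{algorithm}[h]
\caption{Training phase}\label{alg:train}
\begin{algorithmic}[1]
\STATE Set $\mc U=\emptyset$ and $N=0$.
\REPEAT
\STATE Increase $N$ by one and draw a task from $\mc D$.
\STATE Add it to $\mc U$ if it is farther than $2\varepsilon$ from every member of $\mc U$.
\UNTIL{$|\mc U|+\ln\delta^{-1}\le3\delta N$}
\STATE Return $\mc U=\{M_1,\dots,M_n\}$, $\pi_s=\mathbb O_s(\mc U)$, and $\pi_{j,t}=\mathbb O_l(M_j,t)$ for $j\in[n]$, $t\in\mc T$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:train}
With probability at least $1-8\delta$, Algorithm~\ref{alg:train} stops with $N\le\lceil(C_\varepsilon+2\ln\delta^{-1})/\delta\rceil$ and $n\le3C_\varepsilon+6\ln\delta^{-1}$, and the test task satisfies $\|M-M_o\|\le2\varepsilon$ for some $o\in[n]$.
\end{lemma}
The proof is in Appendix~\ref{app:train}. From now on we abbreviate $V^{M_j}$ by $V^j$, and similarly for $g$ and $\mu$, and we set $\iota=\ln(2n/\delta)$.

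\subsection{Testing Phase}
The agent maintains a set $\mc V\subseteq[n]$ of surviving tasks. Its uncertainty about a policy is the \emph{width}
\[
w(\pi)=\max_{i,j\in\mc V}\|V^i(\pi)-V^j(\pi)\|_\infty .
\]

\textbf{Elimination:} A \emph{probe} is a measurable function $\psi(s,a,y,s')\in[-1,1]$ that is $1$-Lipschitz in $y\in[-1,1]^{m+1}$ for the supremum norm. Its value is $V^M_\psi(\pi)=\E\sum_h\gamma^h\psi(s_h,a_h,y_h,s_{h+1})$. The algorithm uses a class $\Psi$ of probes. This is either $\Psi_0$, the coordinates of $y$ and their negatives, or $\Psi_1$, the class of all probes. Define
\[
\Delta_\pi(i,j)=\sup_{\psi\in\Psi}\big(V_\psi^j(\pi)-V_\psi^i(\pi)\big),\qquad b_\pi(i,j)=[\Delta_\pi(i,j)-5\eta]_+ .
\]
Both are symmetric in $i,j$, and $\Delta_\pi(i,j)\ge\|V^i(\pi)-V^j(\pi)\|_\infty$. To \emph{test} a policy $\pi$, fix for each ordered pair $(i,j)$ a probe $\psi\in\Psi$ with $V^j_\psi(\pi)-V^i_\psi(\pi)\ge\Delta_\pi(i,j)-\eta$. Then use a trajectory of $\pi$ to update the score
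\begin{equation}\label{eq:score}
S_{ij}\leftarrow S_{ij}+b_\pi(i,j)\Big(\sum_{h=0}^{H-2}\gamma^h\psi(s_h,a_h,y_h,s_{h+1})-V_\psi^i(\pi)-2\eta\Big)-\tfrac12b_\pi(i,j)^2 .
\end{equation}
A large $S_{ij}$ is evidence for $j$ against $i$. This is a sequential form of the pairwise tests used in density estimation \citep{devroye}, with witness functions as in \citet{sun}. The threshold $5\eta$ keeps the covering error from accumulating in the scores.

\textbf{Paths:} The agent moves between policies along continuous paths.
\begin{lemma}\label{lem:path}
For any $\pi,\pi'\in\Pi$ and any task $M'$, there is a path $(\pi^v)_{v\in[0,3]}$ in $\Pi$ from $\pi$ to $\pi'$ such that
\begin{enumerate}
\item $V^{M'}(\pi^v)$ traces out the segment from $V^{M'}(\pi)$ to $V^{M'}(\pi')$;
\item $v\mapsto V^{M''}(\pi^v)$ is continuous for every task $M''$.
\end{enumerate}
\end{lemma}
Interpolation of occupancy measures is classical \citep{altman}. It has been used to connect policies by \citet{muller} and \citet{zeng}, and for safe exploration by \citet{huang}. Appendix~\ref{app:test} proves the form stated here, in which continuity holds in every task.

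The \emph{stationary variant} of our algorithm uses this path. The \emph{mixture variant} uses the mixtures $(1-v/3)\pi+(v/3)\pi'$, which have both properties by linearity.

\textbf{Policy selection:} The \emph{leader} of a level $t$ is the index $j_t\in\mc V$ that maximizes $V_r^j(\pi_{j,t})$ among those $j\in\mc V$ for which $\pi_{j,t}$ exists. Write $\hat\pi_t=\pi_{j_t,t}$ and $\hat r_t=V_r^{j_t}(\hat\pi_t)$. A level is \emph{settled} if it has a leader and $w(\hat\pi_t)\le t/8$.

If $t$ has a leader but is not settled, let $\mathrm{Walk}(\pi,t)$ be the first policy of width at least $t/8$ on the path from $\pi$ to $\hat\pi_t$ built for the task $M_{j_t}$. By continuity this policy exists, and either it is $\pi$ or its width equals $t/8$.

\begin{algorithm}[h]
\caption{Testing phase with safe exploration}\label{alg:test}
\begin{algorithmic}[1]
\STATE Set $\mc V=[n]$ and $S_{ij}=0$ for all $i,j\in[n]$. If $\mc V$ ever becomes empty, deploy $\pi_s$ from then on.
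\FOR{$k=1,2,\dots$}
\IF{some level is settled}
\STATE Let $t_k$ be the smallest settled level.
\STATE Set $\pi_k=\hat\pi_{t_k}$ if $t_k=8\eta$, and $\pi_k=\mathrm{Walk}(\hat\pi_{t_k},t_k/2)$ otherwise.
\ELSIF{the stationary variant is used}
\STATE Let $t$ be the largest level not exceeding $\xi$, and set $\pi_k=\mathrm{Walk}(\pi_s,t)$.
\ELSE
\STATE Let $t$ be the largest level with a leader, and let $\alpha_k=\xi/(\xi+2w(\hat\pi_t))$.
\STATE Let $\pi_k$ be the mixture $(1-\alpha_k)\pi_s+\alpha_k\hat\pi_t$.
\ENDIF
\STATE Deploy $\pi_k$. In the last case above, let $\tilde\pi_k$ be the component drawn. Otherwise let $\tilde\pi_k=\pi_k$.
\STATE Test $\tilde\pi_k$ by \eqref{eq:score}. Remove from $\mc V$ every $i$ with $\max_{j\in[n]}S_{ij}>\Gamma^2\iota$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Episodes with no settled level are called \emph{warm-up} episodes. The warm-up rule of the mixture variant adapts the optimistic margin search of \citet{zuo}.

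\begin{remark}\label{rem:access}
The mixture variant with $\Psi_0$ needs only the finite table of values of the policies $\pi_s,\pi_{j,t}$ in the $n$ training tasks. It runs in time polynomial in the size of this table per episode, uses no simulator at test time, and already attains \eqref{eq:ours}. The class $\Psi_1$ and the stationary variant require the models in $\mc U$ to remain available for computation during testing. This is more than the algorithm of \citet{nk} stores, but it costs no real interactions.
\end{remark}

\section{Theoretical Guarantees}
Our complexity measure is a thresholded form of the eluder dimension of \citet{russo}.

\begin{definition}\label{def:D}
A \emph{$t$-chain} around $o\in[n]$ is a sequence $(j_k,\varpi_k)_{k\le T}$ in $[n]\times\bar\Pi$ such that, for every $k$,
\[
\|V^{j_k}(\varpi_k)-V^o(\varpi_k)\|_\infty\ge t\qquad\text{and}\qquad\sum_{k'<k}b_{\varpi_{k'}}(j_k,o)^2\le t^2/16 .
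\]
Let $D(u)$ be the greatest length of a $t$-chain over all $t\ge u$ and $o\in[n]$, or $1$ if there is none.
\end{definition}

Each task in a chain nearly agrees with $M_o$ on the earlier policies but disagrees on the current one. The next result, proved in Appendix~\ref{app:D}, shows that the balls in a cover can be replaced by neighborhoods of affine subspaces.

\begin{proposition}\label{prop:D}
Let $u\ge10\eta$.
\begin{enumerate}
\item $D(u)$ is at most the number of balls of radius $u/(50\Gamma^2)$ needed to cover $\mc U$. In particular, $D(u)\le n$.
\item Let $\Psi=\Psi_1$. Suppose that every task in $\mc U$ is within distance $\zeta$ of one of $q$ affine subspaces of $\mathbb X$, each of dimension at most $p$. Set $T_0=\lfloor29\Gamma^2(p+1)\ln(1+\varepsilon^{-2})\rfloor+1$. If $u\ge\sqrt{T_0}\,(25\eta+5\Gamma\zeta)$, then $D(u)\le qT_0$.
\end{enumerate}
\end{proposition}

For a sufficiently large absolute constant $\kappa$, set $A(u)=\kappa\Gamma^2\iota\,D(u/64)$.

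\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:slater} hold, let $u_0=6400\Gamma^2\varepsilon\le\xi$, and choose $H=\tO(\Gamma)$ with $\gamma^{H-1}\Gamma\le\eta$. Run Algorithms~\ref{alg:train} and~\ref{alg:test}, in either variant and with either probe class. With probability at least $1-10\delta$, the conclusions of Lemma~\ref{lem:train} hold together with the following.
\begin{enumerate}
\item Every $\pi_k$ is feasible in the test task $M$. In the stationary variant, every $\pi_k$ belongs to $\Pi$.
\item Let $\sigma\ge\xi$ be any number such that $M$ has a $\sigma$-feasible policy. Set $K_0=A(\xi)/(\xi\sigma)$ in the mixture variant and $K_0=A(\xi)/\xi^2$ in the stationary variant. For every $K$,
\begin{equation}\label{eq:main}
\Reg(K)\le\sum_{k=1}^K\Phi_M\Big(\min\Big\{\sigma,\max\Big\{u_0,\sqrt{A(u_0)/k}\Big\}\Big\}\Big)+\Gamma\min\{K,3K_0\}.
\end{equation}
\item With $\sigma$ and $K_0$ as above and $\Lambda$ as in \eqref{eq:Lambda}, for every $K$ and every $\tau\ge u_0$,
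\begin{equation}\label{eq:integral}
\Reg(K)\le2\Gamma K_0+\Lambda\tau K+\Lambda\int_\tau^\infty\frac{A(u)}{u^2}\,du .
\end{equation}
\end{enumerate}
\end{theorem}

By \eqref{eq:Lambda}, the sum in \eqref{eq:main} is at most $\Lambda(2\sqrt{A(u_0)K}+u_0K)$. This gives \eqref{eq:ours} with $D=D(10\eta)\le n$. The number of constraints does not appear in the bound.

If the test task has an optimal policy with margin $\sigma$, then $\Lambda=1$, and the terms that grow with $K$ improve on \eqref{eq:nk} by a factor $\Gamma/\xi$. More generally, in a finite CMDP, linear programming duality gives $\Phi_M(u)=(1+\lambda^*)u$ near zero, where $\lambda^*$ is the largest $\ell_1$-norm of an optimal Lagrange multiplier. For small $\varepsilon$, it is then $1+\lambda^*$ that multiplies $\sqrt K$ in \eqref{eq:main}.

\begin{remark}
Both variants recover \eqref{eq:nk}. Take $\sigma=\xi$ and use $\Lambda\le2\Gamma/\xi$, $D\le n$ and $\min\{K,3K_0\}\le\sqrt{3KK_0}$. The condition on $\varepsilon$ in \citet{nk} has a smaller constant than ours, but it implies $\eta\le\xi$. In the remaining range $\eta\le\xi<640\eta$, always deploying $\pi_s$ is safe by Lemma~\ref{lem:sim}, and its regret is at most $\Gamma K\le6400\Gamma^3\varepsilon K/\xi$.
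\end{remark}

\begin{corollary}[Sample complexity]\label{cor:sample}
On the event of Theorem~\ref{thm:main}, let $u\in[u_0,\sigma]$ and $K>K_0+A(u)/u^2$. Among the first $K$ episodes, take one outside the warm-up with the smallest $t_k$. Its policy is feasible and $\Phi_M(u)$-optimal. In particular, for $e\in[\Lambda u_0,\Lambda\sigma]$, the mixture variant safely finds a feasible $e$-optimal policy from
\[
\tO\Big(D\Gamma^3\Big(\frac{\Lambda^2}{e^2}+\frac1{\xi\sigma}\Big)\Big)
\]
test transitions. The same holds for the stationary variant with $\xi^2$ in place of $\xi\sigma$.
\end{corollary}
The corresponding bound of \citet{nk} is $\tO(C_\varepsilon\Gamma^5\xi^{-2}e^{-2})$ with $\varepsilon=\xi e/\Gamma^3$.

\begin{corollary}[Structured families]\label{cor:structure}
Let Assumption~\ref{ass:slater} hold, let $d\ge1$, and use either variant with $\Psi=\Psi_1$. For a suitable $\varepsilon$, with probability at least $1-10\delta$, exploration is safe and the following hold.
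\begin{enumerate}
\item If $\Mall$ lies in a $d$-dimensional affine subspace of $\mathbb X$, then
$\Reg(K)=\tO(\Lambda d\Gamma^2\sqrt K+d^2\Gamma^5/\xi^2)$.
\item Suppose that $\Mall\subseteq F([0,1]^d)$, where $F:[0,1]^d\to\mathbb X$ has continuous partial derivatives of orders $1,\dots,\beta$, bounded in norm by $B$. Treating $d,\beta,B,\gamma,\xi$ as constants,
$\Reg(K)=\tO(K^{(\beta+d)/(2\beta+d)})$.
\end{enumerate}
\end{corollary}
For example, the kernel of a gridworld is affine in its slip probability. For such a family, with a slip probability that has a bounded density, \eqref{eq:nk} gives $K^{2/3}$ and the corollary gives $\sqrt K$. The second rate improves on $K^{(d+1)/(d+2)}$ for every $\beta\ge2$.

\subsection{Proof Sketch of Theorem~\ref{thm:main}}
Condition on the training phase and on a test task with $\|M-M_o\|\le2\varepsilon$. Let $w_k$ be the width at the start of episode $k$. The first lemma shows that wide policies can be tested only a few times.

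\begin{lemma}\label{lem:count}
With probability at least $1-\delta$, the index $o$ is never removed and, for every $u>0$, at most $200D(u)\Gamma^2\iota/u^2$ episodes have $w_k(\tilde\pi_k)\ge2u$.
\end{lemma}

The second shows that each episode is safe, and is either nearly optimal or wide.

\begin{lemma}\label{lem:episode}
If $o\in\mc V$ at the start of episode $k$, then $\pi_k$ is well defined and feasible in $M$. Moreover:
\begin{enumerate}
\item Outside the warm-up, $t_k>8\eta$ implies $w_k(\pi_k)\ge t_k/16$, and $2t_k\le\sigma$ implies $g_M(0)-V_r^M(\pi_k)\le\Phi_M(2t_k)$.
\item In a warm-up episode of the stationary variant, $w_k(\pi_k)\ge\xi/16$.
\item In a warm-up episode of the mixture variant, $w_k(\hat\pi_t)\ge\sigma/32$.
\end{enumerate}
\end{lemma}

The walk starts from a policy whose margin is close to $t_k$ in all surviving tasks, and it stops as soon as these tasks disagree by a fixed fraction of $t_k$. At that point the disagreement is too small to use up the margin, but large enough to be informative. Together, the lemmas show that at most $K_0+A(u)/u^2$ episodes lose more than $\Phi_M(u)$. Summing over scales gives the theorem. Appendices~\ref{app:test} and~\ref{app:main} contain the full proofs.

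\section{Lower Bound}
We show that \eqref{eq:main} has the right form for a general convex price of margin. Fix $\gamma\ge1/2$, an integer $C\ge12$, and numbers with $0<6400\Gamma^2\varepsilon\le\xi\le\sigma\le\Gamma/12$. Fix also a convex function $f:[0,\sigma]\to[0,\Gamma/2]$ with $f(0)=0$ and $f(u)\ge u$. Let $\mathfrak D$ be the class of task distributions such that Assumption~\ref{ass:slater} holds, $C_\varepsilon\le C$, and every task has a $\sigma$-feasible policy and satisfies $g_M(0)-g_M(u)\le f(u)$ on $[0,\sigma]$. Define
\[
\mc R(K)=\sup_{0<u\le\sigma}f(u)\min\Big\{K,\frac{C\Gamma^2}{u^2}\Big\}+Kf\Big(\frac{\Gamma^2\varepsilon}6\Big)+\Gamma\min\Big\{K,\frac{C\Gamma^2}{\xi\sigma}\Big\}.
\]
We say that $\mc D$ \emph{forces regret $R$ with probability $p$} if every algorithm, even one that knows $\mc D$, has probability at least $p$ of deploying an infeasible policy in the first $K$ episodes or incurring $\Reg(K)\ge R$.

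\begin{theorem}\label{thm:lower}
The following hold with finite CMDPs that have one constraint.
\begin{enumerate}
\item For every $K$, some $\mc D\in\mathfrak D$ forces regret $\Omega(\mc R(K))$ with probability $1/2$. The implied constant is absolute.
\item For all integers $d,\beta\ge1$ and all large $K$, some distribution as in Corollary~\ref{cor:structure}(2), with $B=1$, $\gamma=1/2$ and $\xi=1/6$, forces regret $\Omega_{d,\beta}(K^{(\beta+d)/(2\beta+d)})$ with probability $1/2$.
\end{enumerate}
\end{theorem}

The mixture variant matches the first bound. Indeed, on $\mathfrak D$ we have $\Phi_M\le2f$ and $A(u_0)=\tO(C\Gamma^2)$. For $k\le K$, the number $v=\min\{\sigma,\sqrt{A(u_0)/k}\}$ satisfies $k\le\min\{K,A(u_0)/v^2\}$, so
\[
f(v)\le\frac1k\sup_{0<u\le\sigma}f(u)\min\{K,A(u_0)/u^2\}.
\]
Summing over $k$ shows that \eqref{eq:main} is $\tO(\mc R(K))$, with $\varepsilon$ multiplied by an absolute constant in the middle term.

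Restricting the agent to stationary policies makes the warm-up more expensive.

\begin{theorem}\label{thm:stat}
Let $\sqrt\Gamma\le\xi\le\Gamma/400$. There are four finite CMDPs with two constraints that satisfy Assumption~\ref{ass:slater}, each having an optimal policy with margin at least $\Gamma/12$. For algorithms that deploy only policies in $\Pi$, their uniform distribution forces regret $\Omega(\Gamma\min\{K,\Gamma^2/\xi^2\})$ with probability $1/8$.
\end{theorem}
At $K\asymp\Gamma^2/\xi^2$ this regret is of order $\Gamma^3/\xi^2$, whereas the mixture variant with small $\varepsilon$ has regret $\tO(\Gamma^2/\xi)$. Both theorems are proved in Appendix~\ref{app:lower}.

\section{Discussion and Conclusion}
The margin shared by all tasks determines only the length of the warm-up. After that, the cost of safe adaptation is controlled by the test task's own price of margin and by a dimension of the training set.

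Our lower bounds are worst-case over classes of distributions, and we do not claim that $D$ is the right complexity for every individual family. For stationary policies, the optimal joint dependence of the warm-up on $D$, $\Gamma$, $\xi$ and $\sigma$ remains open. We have not optimized the constants or evaluated the algorithm empirically.

\appendix

\section{Comparison of Constrained RL Algorithms}\label{app:table}
Table~\ref{tab} omits logarithmic factors. Its first two rows concern finite-horizon tabular CMDPs with a given baseline of margin $\xi$, and they also omit polynomial factors in $|\mc S|$, $|\mc A|$ and the horizon. MA-OPS allows adversarial rewards.

\begin{table}[h]
\centering
\caption{Regret under safe exploration.}\label{tab}
\begin{tabular}{lll}
\toprule
Approach & Regret & Training tasks\\
\midrule
DOPE+ \citep{yu} & $\sqrt K/\xi+1/\xi^2$ & none\\
MA-OPS \citep{zuo} & $\sqrt K/\sigma+1/(\xi\sigma)$ & none\\
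\midrule
\citet{nk} & $(\Gamma/\xi)(\Gamma\sqrt{C_\varepsilon K}+\Gamma^2\varepsilon K)$ & $C_\varepsilon/\delta^2$\\
This work, mixture & $\Lambda(\Gamma\sqrt{DK}+\Gamma^2\varepsilon K)+D\Gamma^3/(\xi\sigma)$ & $C_\varepsilon/\delta$\\
This work, stationary & $\Lambda(\Gamma\sqrt{DK}+\Gamma^2\varepsilon K)+D\Gamma^3/\xi^2$ & $C_\varepsilon/\delta$\\
\bottomrule
\end{tabular}
\end{table}

\section{Bounds on the Dimension}\label{app:D}
We begin with the simulation lemma for probes.

\begin{lemma}\label{lem:sim}
For all tasks $M,M'$, all $\pi\in\bar\Pi$ and all probes $\psi$, we have $|V_\psi^M(\pi)-V_\psi^{M'}(\pi)|\le5\Gamma^2\|M-M'\|$. In particular, this difference is at most $\eta$ when $\|M-M'\|\le2\varepsilon$.
\end{lemma}
\begin{proof}
Let $e=\|M-M'\|$. Coupling the two processes step by step shows that the laws of $(s_h,a_h,s_{h+1})$ are within total variation distance $(h+2)e$. Replacing one function $y$ by the other changes $\psi$ by at most $e$. The difference is therefore at most $\sum_h\gamma^h(2h+5)e=(2\Gamma^2+3\Gamma)e$.
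\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:D}]
Consider a $t$-chain around $o$ with $t\ge u$.

\emph{Part 1.} Suppose that $M_{j_{k'}}$ and $M_{j_k}$, with $k'<k$, lie in the same ball. By Lemma~\ref{lem:sim} their values differ by at most $t/5$. Then $b_{\varpi_{k'}}(j_k,o)\ge t-t/5-5\eta\ge3t/10>t/4$, contradicting the definition of a chain.

\emph{Part 2.} Subsequences of chains are chains. It thus suffices to rule out a chain of length $T_0$ whose tasks are all within $\zeta$ of a single affine subspace. Suppose that one exists. Then $5\Gamma\zeta\le t\le2\Gamma$, so $\zeta\le1$. Also $\varepsilon\le1$, so $T_0\ge4\Gamma^2$.

\paragraph{Step 1: A family of seminorms.} For $X=(\rho,P,y)\in\mathbb X$, define
\[
|X|_\pi=\|\rho\|_1+\int\big(\|y(s,a)\|_\infty+\|P(\cdot\mid s,a)\|_1\big)\,d\mu^o_\pi .
\]
Then $|X|_\pi\le5\Gamma\|X\|$. We claim that
\begin{equation}\label{eq:semi}
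\Gamma^{-1}\|V^j(\pi)-V^o(\pi)\|_\infty\le|M_j-M_o|_\pi\le5\Delta_\pi(j,o).
\end{equation}
For $\pi\in\Pi$, let $v$ be its vector-valued state value function in $M_j$, whose entries are bounded by $\Gamma$. Telescoping the Bellman equation of $v$ along a trajectory of $M_o$ gives
\[
V^j(\pi)-V^o(\pi)=(\rho_j-\rho_o)v+\int\big(y_j-y_o+\gamma(P_j-P_o)v\big)\,d\mu_\pi^o .
\]
This proves the first inequality, and averaging extends it to mixtures.

For the second, write $\Delta=\Delta_\pi(j,o)$. Probes that ignore $y$ give $\|\mu^j_\pi\otimes P_j-\mu_\pi^o\otimes P_o\|_1\le\Delta$, and hence $\|\mu_\pi^j-\mu_\pi^o\|_1\le\Delta$. By the triangle inequality, $\int\|P_j-P_o\|_1\,d\mu_\pi^o\le2\Delta$. In any task, $\rho$ equals the $s$-marginal of $\mu_\pi\otimes P$ minus $\gamma$ times its $s'$-marginal, so $\|\rho_j-\rho_o\|_1\le2\Delta$. Finally, the probe $\|y-y_j(s,a)\|_\infty-1$ gives $\int\|y_o-y_j\|_\infty\,d\mu^o_\pi\le\Delta$. Adding the three bounds proves \eqref{eq:semi}.

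\paragraph{Step 2: Linearization.} There are vectors $Y_k$ in a linear subspace $W$ of dimension $p'\le p+1$ with $\|M_{j_k}-M_o-Y_k\|\le\zeta$. In particular, $\|Y_k\|\le3$. By \eqref{eq:semi} and the hypothesis on $u$,
\[
|Y_k|_{\varpi_k}\ge\frac t\Gamma-5\Gamma\zeta\ge\frac t{2\Gamma},\qquad
\sum_{k'<k}|Y_k|_{\varpi_{k'}}^2\le\sum_{k'<k}\big(5b_{\varpi_{k'}}(j_k,o)+25\eta+5\Gamma\zeta\big)^2\le\frac{50t^2}{16}+2t^2\le6t^2 .
\]
John's theorem provides a Euclidean norm on $W$ with $\|\cdot\|\le\|\cdot\|_2\le\sqrt{p'}\,\|\cdot\|$. The Hahn--Banach theorem provides $\phi_k\in W$ such that $\langle\phi_k,Y_k\rangle=|Y_k|_{\varpi_k}$ and $|\langle\phi_k,Y\rangle|\le|Y|_{\varpi_k}$ for all $Y\in W$. In particular, $\|\phi_k\|_2\le5\Gamma$.

\paragraph{Step 3: A determinant bound.} We use the elliptical potential argument \citep{abbasi}. Let $\lambda=t^2/(9p')$ and $G_k=\lambda I+\sum_{k'<k}\phi_{k'}\phi_{k'}^\top$. Then $Y_k^\top G_kY_k\le7t^2$, so the Cauchy--Schwarz inequality gives $\phi_k^\top G_k^{-1}\phi_k\ge1/(28\Gamma^2)$. Since $\det G_{k+1}=(1+\phi_k^\top G_k^{-1}\phi_k)\det G_k$, bounding the determinant by the trace yields
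\[
\Big(1+\frac1{28\Gamma^2}\Big)^{T_0}\le\frac{\det G_{T_0+1}}{\det G_1}\le\Big(1+\frac{225\Gamma^2T_0}{t^2}\Big)^{p'}\le(1+\varepsilon^{-2})^{p+1}.
\]
The last step uses $t^2\ge625\eta^2T_0$. As $\ln(1+1/(28\Gamma^2))\ge1/(29\Gamma^2)$, this contradicts the definition of $T_0$.
\end{proof}

\section{Training Phase}\label{app:train}
We use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever exceeds $1/\delta$ with probability at most $\delta$. Let $Y_k\in[0,1]$ be adapted, with conditional means $p_k$. By convexity, the conditional means of $e^{-Y_k}$ and $e^{Y_k}$ are at most $e^{-p_k/2}$ and $e^{2p_k}$. Hence each of the following holds for all $N$ simultaneously with probability at least $1-\delta$:
\begin{equation}\label{eq:ville}
\sum_{k\le N}p_k\le2\sum_{k\le N}Y_k+2\ln\delta^{-1},\qquad\qquad\sum_{k\le N}Y_k\le2\sum_{k\le N}p_k+\ln\delta^{-1}.
\end{equation}

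\begin{proof}[Proof of Lemma~\ref{lem:train}]
Fix $C_\varepsilon$ balls of radius $\varepsilon$ whose union has probability at least $1-\delta$. Each contains at most one member of $\mc U$. By the second inequality in \eqref{eq:ville}, at most $2\delta N+\ln\delta^{-1}$ of the first $N$ draws fall outside the union. Thus $|\mc U|\le C_\varepsilon+2\delta N+\ln\delta^{-1}$ at all times, and the stopping rule is met once $\delta N\ge C_\varepsilon+2\ln\delta^{-1}$. This bounds $N$, and it follows that $n\le3\delta N-\ln\delta^{-1}\le3C_\varepsilon+6\ln\delta^{-1}$.

Now let $Y_k$ indicate that draw $k$ is added to $\mc U$. Its conditional mean $p_k$ is the probability of the tasks farther than $2\varepsilon$ from the current set. The corresponding probability $p$ for the final set is at most every $p_k$ with $k\le N$. The first inequality in \eqref{eq:ville} and the stopping rule give $Np\le2(n+\ln\delta^{-1})\le6\delta N$. The test task is therefore uncovered with probability at most $6\delta$, and the total failure probability is at most $8\delta$.
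\end{proof}

\section{Proofs of Lemmas~\ref{lem:path}, \ref{lem:count} and~\ref{lem:episode}}\label{app:test}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
Let $\nu,\nu'$ be the state marginals of $\mu^{M'}_\pi,\mu^{M'}_{\pi'}$, and fix a version $q:\mc S\to[0,1]$ of the density $d\nu'/d(\nu+\nu')$. For $v\in[0,3]$, let $\alpha=\min\{1,[v-1]_+\}$ and
\[
\theta_v(s)=\begin{cases}
\min\{v,1\}, & q(s)=1,\\[2pt]
\dfrac{\alpha q(s)}{\alpha q(s)+(1-\alpha)(1-q(s))}, & 0<q(s)<1,\\[8pt]
{[v-2]_+}, & q(s)=0.
\end{cases}
\]
Set $\pi^v(\cdot\mid s)=(1-\theta_v(s))\pi(\cdot\mid s)+\theta_v(s)\pi'(\cdot\mid s)$. Then $\pi^0=\pi$, $\pi^3=\pi'$, and $\theta_v(s)$ is continuous in $v$ for each $s$. The first and last thirds of the path change the policy only at states that are not visited in $M'$. They are needed because other tasks may visit those states.

In all three cases, $\theta_v\cdot(\alpha q+(1-\alpha)(1-q))=\alpha q$. With $\nu_\alpha=(1-\alpha)\nu+\alpha\nu'$, this gives
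\[
\nu_\alpha\otimes\pi^v=(1-\alpha)\mu_\pi^{M'}+\alpha\mu_{\pi'}^{M'} .
\]
Averaging the flow equations of $\pi$ and $\pi'$ in $M'=(\rho,P,y)$ now shows that $\nu_\alpha=\rho+\gamma(\nu_\alpha\otimes\pi^v)P$. The right side is a contraction in $\nu_\alpha$ for $\|\cdot\|_1$, and its unique fixed point is the state occupancy of $\pi^v$. Hence $V^{M'}(\pi^v)=(1-\alpha)V^{M'}(\pi)+\alpha V^{M'}(\pi')$.

For any task $M''$, the performance difference identity gives
\[
\|V^{M''}(\pi^v)-V^{M''}(\pi^{v'})\|_\infty\le2\Gamma\int|\theta_v(s)-\theta_{v'}(s)|\,d\mu^{M''}_{\pi^v}.
\]
The right side tends to zero as $v'\to v$, by dominated convergence.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Write the increment in \eqref{eq:score} as $bX-b^2/2$, and condition on the past and on $\tilde\pi_k$. Then $b$ is fixed, and $X$ lies in an interval of length $2\Gamma$. Hoeffding's lemma gives $\E e^{\lambda(X-\E X)}\le e^{\lambda^2\Gamma^2/2}$ for all real $\lambda$. By Lemma~\ref{lem:sim} and the choice of $H$, the sum in \eqref{eq:score} has mean within $2\eta$ of $V_\psi^o(\tilde\pi_k)$.

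\paragraph{Step 1: The index $o$ survives.} For a pair $(o,j)$ we have $\E X\le0$. Taking $\lambda=b/\Gamma^2$ shows that $\exp(S_{oj}/\Gamma^2)$ is a supermartingale. So $S_{oj}\le\Gamma^2\iota$ at all times, except with probability $e^{-\iota}$.

\paragraph{Step 2: Survivors agree with $o$ on past policies.} For a pair $(i,o)$ we have $\E X\ge\Delta_{\tilde\pi_k}(i,o)-5\eta$, so $b\,\E X\ge b^2$. Hence
\[
b^2/4-(bX-b^2/2)\le-b(X-\E X)-b^2/4 .
\]
Let $Q_i$ be the sum of $b_{\tilde\pi_k}(i,o)^2$ over the episodes so far. Taking $\lambda=-b/(2\Gamma^2)$ shows that $\exp((Q_i/4-S_{io})/(2\Gamma^2))$ is a supermartingale. So $Q_i\le4S_{io}+8\Gamma^2\iota$ at all times, except with probability $e^{-\iota}$.

The two steps fail with total probability at most $2ne^{-\iota}=\delta$. Otherwise $o$ is never removed, and every $i$ that survives at the start of episode $k$ satisfies
\begin{equation}\label{eq:conf}
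\sum_{k'<k}b_{\tilde\pi_{k'}}(i,o)^2\le12\Gamma^2\iota .
\end{equation}

\paragraph{Step 3: Counting.} We follow the bucketing argument of \citet{russo}. Widths never exceed $2\Gamma$, so assume $u\le\Gamma$. Create $J=\lfloor192\Gamma^2\iota/u^2\rfloor+1\le200\Gamma^2\iota/u^2$ empty lists, and process the episodes with $w_k(\tilde\pi_k)\ge2u$ in order. In each, some survivor $j$ has $\|V^j(\tilde\pi_k)-V^o(\tilde\pi_k)\|_\infty\ge u$. By \eqref{eq:conf}, there is a list over which the terms $b_{\tilde\pi_{k'}}(j,o)^2$ sum to at most $12\Gamma^2\iota/J\le u^2/16$. Append $(j,\tilde\pi_k)$ to that list. Every list remains a $u$-chain, so there are at most $JD(u)$ such episodes.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:episode}]
Since $o\in\mc V$, Lemma~\ref{lem:sim} gives
\begin{equation}\label{eq:transfer}
\|V^M(\pi)-V^j(\pi)\|_\infty\le w(\pi)+\eta\qquad\text{for all }j\in\mc V,\ \pi\in\bar\Pi .
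\end{equation}
It also gives $V_c^M(\pi_s)\ge\xi-\eta\ge\xi/2$. Every level $t$ satisfies $\eta\le t/8$.

\paragraph{Case 1: Some level is settled.} Write $t=t_k$. We claim that for some $j\in\mc V$,
\begin{equation}\label{eq:cert}
V_c^j(\pi_k)\ge t/2-\eta,\qquad V_r^j(\pi_k)\ge\hat r_t-t/8,\qquad w(\pi_k)\le t/8 .
\end{equation}
If $t=8\eta$, this holds with $j=j_t$.

Suppose that $t>8\eta$. The policy $\hat\pi_t$ has margin at least $t-\eta\ge t/2$ in $M_{j_t}$. So the level $t/2$ has a leader $j$, and $\hat r_{t/2}\ge g_{j_t}(t/2)-\eta\ge\hat r_t-t/8$. This level is not settled, by the minimality of $t$. The walk is therefore defined, and it ends at a policy with width in $[t/16,t/8]$. In $M_j$, both ends of the path have margin at least $t/2-\eta$ and reward at least $\hat r_t-t/8$. For $\hat\pi_{t/2}$ this follows from the oracle and the bound on $\hat r_{t/2}$. For $\hat\pi_t$ it follows from $w(\hat\pi_t)\le t/8$. Values in $M_j$ along the path are convex combinations of those at the ends, which proves \eqref{eq:cert}.

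By \eqref{eq:transfer} and \eqref{eq:cert}, $V_c^M(\pi_k)\ge3t/8-2\eta>0$ and $V_r^M(\pi_k)\ge\hat r_t-t/4-\eta$. If $2t\le\sigma$, then $M$ has $2t$-feasible policies, and each of them is $t$-feasible in $M_o$. Thus $\hat r_t\ge g_o(t)-\eta\ge g_M(2t)-2\eta$. It follows that
\[
g_M(0)-V_r^M(\pi_k)\le g_M(0)-g_M(2t)+t/4+3\eta\le\Phi_M(2t).
\]

\paragraph{Case 2: Stationary warm-up.} The chosen level satisfies $\xi/2<t\le\xi$. It has a leader because $\pi_s$ is $t$-feasible in every training task. It is not settled, so the walk is defined and $w(\pi_k)\ge t/8\ge\xi/16$. If $\pi_k=\pi_s$, it is feasible. Otherwise $w(\pi_k)=t/8$ and $V_c^{j_t}(\pi_k)\ge t-\eta$, so \eqref{eq:transfer} gives $V_c^M(\pi_k)\ge7t/8-2\eta>0$.

\paragraph{Case 3: Mixture warm-up.} The task $M_o$ has a $(\sigma-\eta)$-feasible policy, so the chosen level satisfies $t>(\sigma-\eta)/2\ge\sigma/4$. It is not settled, so $w:=w(\hat\pi_t)>\sigma/32$. By \eqref{eq:transfer}, $V_c^M(\hat\pi_t)\ge t-2\eta-w\ge-w$. Hence $V_c^M(\pi_k)\ge(1-\alpha_k)\xi/2-\alpha_kw=0$.
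\end{proof}

\section{Proof of Theorem~\ref{thm:main} and Its Corollaries}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the events of Lemmas~\ref{lem:train} and~\ref{lem:count}, which together have probability at least $1-9\delta$. Part 1 follows from Lemmas~\ref{lem:episode} and~\ref{lem:path}. Note that $D(\cdot)$ and $A(\cdot)$ are nonincreasing.

\paragraph{Step 1: There are at most $K_0$ warm-up episodes.} For the stationary variant, combine Lemma~\ref{lem:episode}(2) with Lemma~\ref{lem:count} at $u=\xi/64$.

For the mixture variant, let $I_k$ indicate that $k$ is a warm-up episode in which $\hat\pi_t$ is drawn. We always have $\alpha_k\ge\underline\alpha:=\xi/(5\Gamma)$. Let $Y_k=\underline\alpha I_k/\alpha_k$ in warm-up episodes and $Y_k=0$ otherwise. Then $Y_k\in[0,1]$, and its conditional mean is $\underline\alpha$ in every warm-up episode. By \eqref{eq:ville}, outside a further event of probability $\delta$, the number of warm-up episodes is at most
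\[
2\sum_{k:I_k=1}\frac1{\alpha_k}+\frac{10\Gamma\ln\delta^{-1}}{\xi}.
\]
If $I_k=1$, then $w_k(\tilde\pi_k)\ge\sigma/32\ge\xi/32$, so $1/\alpha_k\le34w_k(\tilde\pi_k)/\xi$. Group these episodes according to $w_k(\tilde\pi_k)\in[2x,4x)$, where $x=2^l\sigma/64$ and $l\ge0$. Lemma~\ref{lem:count} gives
\[
\sum_{k:I_k=1}\frac1{\alpha_k}\le\sum_x\frac{136x}{\xi}\cdot\frac{200D(\xi/64)\Gamma^2\iota}{x^2}=\mc O\Big(\frac{D(\xi/64)\Gamma^2\iota}{\xi\sigma}\Big).
\]
Since $\sigma\le\Gamma$, the total is at most $K_0$ when $\kappa$ is large enough.

\paragraph{Step 2: Large levels are rare.} Let $u\ge u_0$. An episode outside the warm-up with $2t_k>u$ has $t_k>8\eta$, and hence $w_k(\tilde\pi_k)\ge u/32$. Lemma~\ref{lem:count} at $u/64$ yields
\begin{equation}\label{eq:rare}
\#\{k\text{ outside the warm-up}:2t_k>u\}\le A(u)/u^2 .
\end{equation}
By Lemma~\ref{lem:episode}(1), for every $u\in[u_0,\sigma]$, at most $K_0+A(u)/u^2$ episodes lose more than $\Phi_M(u)$.

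\paragraph{Step 3: Proof of \eqref{eq:main}.} Sort the losses of the first $K$ episodes in decreasing order. Let $K_1=\lceil K_0+A(\sigma)/\sigma^2\rceil$, so that $K_0<K_1\le3K_0$. Let $v_k$ be the argument of $\Phi_M$ in the $k$-th term of \eqref{eq:main}. If $v_k=\sigma$, at most $K_1$ losses exceed $\Phi_M(v_k)$. Otherwise $A(v_k)/v_k^2\le k$, and at most $K_0+k$ losses do. In both cases fewer than $K_1+k$ losses exceed $\Phi_M(v_k)$, so the loss in position $K_1+k$ is at most $\Phi_M(v_k)$. Each of the first $\min\{K,K_1\}$ losses is at most $\Gamma$.

\paragraph{Step 4: Proof of \eqref{eq:integral}.} At most $2K_0$ episodes are in the warm-up or have $2t_k>\sigma$, and each loses at most $\Gamma$. Every other episode loses at most $2\Lambda t_k$. Over these other episodes, \eqref{eq:rare} gives
\[
\sum_k2t_k=\int_0^\infty\#\{k:2t_k>u\}\,du\le\tau K+\int_\tau^\infty\frac{A(u)}{u^2}\,du. \qedhere
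\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sample}]
By Step 1 and \eqref{eq:rare}, one of the first $K$ episodes is outside the warm-up and has $2t_k\le u$. Apply Lemma~\ref{lem:episode}. For the last claims, take $u=e/\Lambda$ and multiply the number of episodes by $H=\tO(\Gamma)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:structure}]
\emph{Part 1.} The set $\mc U$ is $2\varepsilon$-separated and has diameter at most $2$. Comparing volumes gives $n\le(1+2/\varepsilon)^d$. Use Proposition~\ref{prop:D}(2) with $q=1$, $p=d$ and $\zeta=0$. Choose $\varepsilon$, inverse polynomial in $d,\Gamma,K,1/\xi$, such that $1600\eta\sqrt{T_0}\le\min\{\xi,K^{-1/2}\}$. For all $u\ge\min\{\xi,K^{-1/2}\}$ we then have
\[
A(u)\le\bar A:=\kappa\Gamma^2\iota T_0=\tO(d^2\Gamma^4).
\]
With $\tau=\sqrt{\bar A/K}$, inequality \eqref{eq:integral} gives $\Reg(K)\le2\Gamma\bar A/\xi^2+2\Lambda\sqrt{\bar AK}$.

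\emph{Part 2.} We may assume that $K$ is large. Take $\varepsilon=1/K$. Since $F$ is Lipschitz, $n=\mc O(K^d)$. Divide $[0,1]^d$ into $L^d$ equal cubes. On each, $F$ is within $\zeta=\mc O(L^{-\beta})$ of its Taylor polynomial of degree $\beta-1$. That polynomial takes values in an affine subspace of dimension less than $\binom{d+\beta-1}{d}$, so $T_0=\mc O(\ln K)$.

For $u\ge K^{-1/2}/64$, the hypothesis of Proposition~\ref{prop:D}(2) holds with some $L=\tO(1+u^{-1/\beta})$. Hence $A(u)=\tO(1+u^{-d/\beta})$ for $u\ge K^{-1/2}$. With $\tau=K^{-\beta/(2\beta+d)}$, inequality \eqref{eq:integral} gives
\[
\Reg(K)=\tO(\tau K+\tau^{-1-d/\beta})=\tO(K^{(\beta+d)/(2\beta+d)}). \qedhere
\]
\end{proof}

\section{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:stat}}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Construction of the hard instance.} Let $n\ge12$, $t,\sigma_0\in(0,\Gamma/12]$ and $R\in(0,\Gamma/2]$. There is an initial state $s_0$, there are states $x_1,\dots,x_n$, and there are absorbing states $z_0,z_+,z_-$. Actions matter only at $s_0$, where action $0$ leads to $z_0$ and action $a\in[n]$ leads to $x_a$. From $x_a$ the process stays with probability $\gamma$ and moves to $z_\pm$ with probability $(1-\gamma)(1\pm\theta_a)/2$.

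The constraint function is $\pm1$ at $z_\pm$, is $\sigma_0/(\gamma\Gamma)$ at $z_0$, and vanishes elsewhere. The reward vanishes at $s_0$ and $z_0$ and equals $R/(\gamma\Gamma)$ elsewhere. Action $0$ thus has reward value $0$ and margin $\sigma_0$. Action $a\in[n]$ has reward value $R$ and margin $G\theta_a$, where $G=\gamma^2\Gamma/(1+\gamma)\ge\Gamma/6$.

Let $\theta=t/G\le6t/\Gamma\le1/2$. In the task $M^{(i)}$, set $\theta_i=\theta$ and $\theta_a=-\theta$ for $a\ne i$. Any two of these tasks are within distance $(1-\gamma)\theta\le6t/\Gamma^2$. Let $\mc D$ be uniform on $M^{(1)},\dots,M^{(n)}$.

\begin{lemma}\label{lem:needle}
Let $\lambda=2\sigma_0/(2\sigma_0+t)$. With probability $1/2$, $\mc D$ forces regret
\[
R(1-\lambda)\min\Big\{K,\frac{n\Gamma^2}{3456\,\lambda t^2}\Big\}.
\]
\end{lemma}
\begin{proof}
We apply the averaging argument of \citet{auer} at a stopping time. Let $T=\min\{K,\lfloor n/(48\lambda\theta^2)\rfloor\}$. The argument of the floor is at least $1$, so $T$ is at least the minimum in the statement. Let $p_k$ be the law of the first action under $\pi_k$, and put $X_k(a)=\sum_{k'\le k}p_{k'}(a)$ and $X_k=\sum_{a\in[n]}X_k(a)$. Let $\tau$ be the first $k\le T$ with $X_k>\lambda T$, or $T$ if there is none. Then $X_\tau\le\lambda T+1$.

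Let $I$ be the index of the test task, and let $\mc E=\{X_\tau(I)\le X_\tau/4\}$. Let $\mathbb P$ be the joint law of $I$ and the history through episode $\tau$. Let $\mathbb P_0$ be the corresponding law when $I$ is uniform but the environment has $\theta_a=-\theta$ for all $a$. Under $\mathbb P_0$ the history is independent of $I$, and at most three indices $a\in[n]$ have $X_\tau(a)>X_\tau/4$. So $\mathbb P_0(\mc E)\ge1-3/n\ge3/4$.

An episode distinguishes the two laws only if its first action is $I$, and then only through the sign of the absorbing state. The relative entropy of this sign is $\theta\ln\frac{1+\theta}{1-\theta}\le3\theta^2$. The chain rule gives
\[
\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P)\le3\theta^2\,\E_0[X_\tau(I)]\le\frac{3\theta^2(\lambda T+1)}n\le\frac1{16}+\frac1{16}.
\]
By Pinsker's inequality, $\mathbb P(\mc E)\ge1/2$.

Suppose that $\mc E$ holds and that $\pi_1,\dots,\pi_\tau$ are feasible. Adding their margins gives
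\[
0\le\sigma_0(\tau-X_\tau)+t\big(2X_\tau(I)-X_\tau\big)\le\sigma_0(\tau-X_\tau)-tX_\tau/2 ,
\]
that is, $X_\tau\le\lambda\tau$. By the definition of $\tau$, this forces $\tau=T$. The regret is then at least $R(T-X_T)\ge R(1-\lambda)T$.
\end{proof}

For part 1 of the theorem, it suffices to force each of the three terms of $\mc R(K)$ separately.

\paragraph{First term.} Given $u\in(0,\sigma]$, take $n=C$, $t=u$, $\sigma_0=\sigma$ and $R=\sigma f(u)/u\le f(\sigma)\le\Gamma/2$. Action $0$ is $\sigma$-feasible in all tasks. In $M^{(i)}$, a margin $v\le u$ costs no reward. A margin $v\in(u,\sigma]$ is obtained by playing action $0$ with probability $v/\sigma$ and action $i$ otherwise. This costs $vf(u)/u\le f(v)$, by convexity. So $\mc D\in\mathfrak D$. Since $\lambda\le1$ and $1-\lambda\ge u/(3\sigma)$, Lemma~\ref{lem:needle} gives regret $\Omega(f(u)\min\{K,C\Gamma^2/u^2\})$.

\paragraph{Second term.} Use the same construction with $u=\Gamma^2\varepsilon/6$, and with $n$ so large that the minimum in Lemma~\ref{lem:needle} equals $K$. All tasks are within $\varepsilon$ of each other, so $C_\varepsilon=1$. The forced regret is at least $Kf(u)/3$.

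\paragraph{Third term.} Take $n=C$, $t=\sigma$, $\sigma_0=\xi$ and $R=\Gamma/2$. Action $0$ is $\xi$-feasible in all tasks. In $M^{(i)}$, action $i$ is optimal and $\sigma$-feasible, so $\mc D\in\mathfrak D$. Since $\lambda\le2\xi/\sigma$ and $1-\lambda\ge1/3$, the forced regret is $\Omega(\Gamma\min\{K,C\Gamma^2/(\xi\sigma)\})$.

\paragraph{Smooth families.} Let $\gamma=1/2$, $\sigma_0=1/6$, $R=1$, $L=\lceil K^{1/(2\beta+d)}\rceil$ and $n=L^d$. Divide $[0,1]^d$ into $n$ equal cubes with centers $v_1,\dots,v_n$. Fix a smooth function $\chi:\mathbb R^d\to[0,1]$, supported in $(-1/2,1/2)^d$, with $\chi(0)=1$. Let $F(v)$ be the task with
\[
\theta_a=\theta\big(2\chi(L(v-v_a))-1\big),\qquad\text{where }\theta=\kappa'L^{-\beta}.
\]
If $\kappa'=\kappa'(d,\beta)\le1/2$ is small enough, all partial derivatives of $F$ of orders $1,\dots,\beta$ have norm at most $1$. Moreover $F(v_i)=M^{(i)}$, with $t=G\theta$. Lemma~\ref{lem:needle} forces regret of order $t\min\{K,n/t^2\}\asymp KL^{-\beta}\asymp K^{(\beta+d)/(2\beta+d)}$. \qed

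\subsection{Proof of Theorem~\ref{thm:stat}}

\paragraph{Construction of the hard instance.} The hypotheses imply $\Gamma\ge400^2$, and hence $\gamma\ge0.9$. Let $x=\xi/(\gamma\Gamma)$ and $\theta=18x\le1/12$. The tasks are indexed by $(i,\omega)\in\{1,2\}\times\{-1,1\}$. The initial state is uniform on $\{s_+,s_-\}$, and $y=0$ at both of these states. There are four absorbing states, with
\[
y(z_\pm)=(0,\ x\pm\tfrac12,\ x\mp\tfrac12),\qquad y(z_g)=(1,\tfrac14,\tfrac14),\qquad y(z_b)=(0,-1,-1).
\]
Action $0$ moves $s_\pm$ to $z_\pm$. At either of $s_+,s_-$, an action $a\in\{1,2\}$ moves to $s_\pm$ with probability $\gamma(1\pm\omega\theta)/2$. With the remaining probability $1-\gamma$, it moves to $z_g$ if $a=i$ and to $z_b$ otherwise.

Fix $\pi\in\Pi$. Let $p_\pm$ be its probability of a nonzero action at $s_\pm$. Let $N_a$ be the expected discounted number of uses of action $a$ at these two states, and let $N=N_1+N_2$. The occupancy of the pair $(s_\pm,0)$ is
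\[
E_\pm=\tfrac12(1-p_\pm)\big(1+\gamma^2N(1\pm\omega\theta)\big).
\]
None of these quantities depends on $i$. The values are
\[
V_r(\pi)=\gamma N_i,\qquad V_c(\pi)=\gamma\Gamma\big(x(E_++E_-)-\tfrac12|E_+-E_-|\big)+\gamma\big(\tfrac14N_i-N_{3-i}\big).
\]
Always playing $0$ has margin $\xi$. Always playing $i$ attains the largest possible $N_i$, namely $\Gamma/(1+\gamma)$. That policy is therefore optimal, with reward at least $\Gamma/3$ and margin at least $\Gamma/12$.

\paragraph{Bold policies are unsafe in some task.} Call $\pi$ \emph{bold} if $\max\{p_+,p_-\}\ge1/2$. In that case $N\ge1/4$ in every task. Suppose that a bold policy is feasible in all four tasks. For each $\omega$, choose $i$ with $N_i\le N_{3-i}$. The last term of $V_c(\pi)$ is then negative, so $|E_+-E_-|<2x(E_++E_-)$. Thus $E_\pm>0$ and $|\ln(E_+/E_-)|<2\artanh(2x)$ for both values of $\omega$. On the other hand,
\[
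\ln\frac{E_+}{E_-}=\ln\frac{1-p_+}{1-p_-}+2\omega\artanh\Big(\frac{\theta\gamma^2N}{1+\gamma^2N}\Big),
\]
and the argument of $\artanh$ is at least $\theta/9=2x$ for both values of $\omega$. The two values of $\ln(E_+/E_-)$ therefore differ by at least $4\artanh(2x)$, a contradiction.

\paragraph{Other policies reveal little.} A policy that is not bold takes, in expectation, at most one nonzero action at $s_\pm$ per episode. In particular, its reward value is at most $1$.

Let $T=\min\{K,\lfloor1/(128\theta^2)\rfloor\}$. Then $T=\Omega(\min\{K,\Gamma^2/\xi^2\})$, and $T\le\Gamma/16$ because $\xi\ge\sqrt\Gamma$. Stop the interaction after $T$ episodes, or as soon as a bold policy is selected and before it is executed.

Let $M'_\omega$ be the environment in which nonzero actions always move to $s_\pm$, with probabilities $(1\pm\omega\theta)/2$. We also allow $\omega=0$ here. By coupling, the stopped histories in the task $(i,\omega)$ and in $M'_\omega$ are within total variation distance $T(1-\gamma)\le1/16$. The relative entropy of the stopped history in $M'_\omega$ with respect to that in $M'_0$ is at most $T\theta^2\le1/128$. By Pinsker's inequality, the stopped history in each of the four tasks is therefore within total variation distance $1/8$ of that in $M_0'$.

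\paragraph{Conclusion.} Let $\mc E_{i,\omega}$ be the event that no bold policy is selected in the first $T$ episodes, or that the first one selected is infeasible in the task $(i,\omega)$. Every stopped history lies in at least one of these four events, so their average probability under $M_0'$ is at least $1/4$. Hence the event corresponding to the test task has probability at least $1/8$. On that event, the algorithm deploys an infeasible policy or has regret at least $T(\Gamma/3-1)$. \qed

\end{document}
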